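\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{SUBSAMPLE-MEAN COMPARISON:\\ A SHORT PROOF OF EFFICIENCY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan (2020) proved that subsample-mean comparison (SSMC), a non-parametric procedure for the multi-armed bandit problem, attains the Lai--Robbins regret bound in every one-dimensional exponential family. That proof and its later adaptations control, round by round, the probability that an inferior arm is leading. We give a short self-contained proof in which this step is not needed. It uses a pair of likelihood ratio inequalities and one deterministic observation about the leader. The proof also shows that the threshold for forced exploration may diverge arbitrarily slowly.
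\end{abstract}

\section{Introduction}

Lai and Robbins (1985) identified the smallest rate at which the regret of a uniformly good bandit procedure can grow. Their procedures attain this rate, as does the KL-UCB procedure of Capp\'e, Garivier, Maillard, Munos and Stoltz (2013), but the family of reward distributions has to be supplied by the user. Ramdas (2026) recently characterized the reward classes in which an efficient procedure exists, using an allocation rule built from two-sample tests.

Baransi, Maillard and Mannor (2014) suggested comparing two arms through subsamples of equal size, which requires no model. Chan (2020), in a paper first circulated in 2017, developed this idea into the subsample-mean comparison (SSMC) procedure. His main result, Theorem~1 of that paper, is that SSMC is efficient in all one-dimensional exponential families at once. Baudry, Kaufmann and Maillard (2020) and Baudry, Russac and Capp\'e (2021) obtained efficiency for other subsampling schemes, and Baudry, Saux and Maillard (2021) combined Chan's leader and challenger structure with resampling. These later analyses build on Chan's decomposition of the regret.

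In this paper we reprove Chan's Theorem~1 in full, for any number of arms and any number of optimal arms, without that decomposition. We bound directly the probability that an inferior arm receives more than $u$ rewards. To do so we inspect the single round in which the largest sample size passes from $u$ to $u+1$. A symmetry argument shows that, outside an event of probability $o(u^{-1})$, the leader is optimal in that round and in all later rounds. The hypothesis on the exploration threshold $c_n$ is weakened along the way, from $c_n/\log\log n\to\infty$ to $c_n\to\infty$.

Section~2 defines SSMC and recalls how it has been analyzed. Section~3 states the efficiency theorem, and Section~4 states what remains true without forced exploration. Section~5 compares the old and new arguments and attributes the ideas used. The proofs are in Section~6.

\section{Subsample comparisons}

There are $K\geq 2$ arms. Arm $k$ yields rewards $Y_{k1},Y_{k2},\ldots$ with density $f_k$ and finite mean $\mu_k$, and all rewards are independent. Write
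$$
\bar Y_{k,t:u}=\frac{Y_{kt}+\cdots+Y_{ku}}{u-t+1},\qquad \bar Y_{ku}=\bar Y_{k,1:u}.
$$
Let $\mu_*=\max_k\mu_k$ and $\Xi=\{\ell:\mu_\ell=\mu_*\}$. Arms in $\Xi$ are called optimal and the others inferior. If $N_k$ of the first $N$ rewards come from arm $k$, then the regret is
$$
R_N=\sum_{k\notin\Xi}(\mu_*-\mu_k)EN_k .
$$

Suppose that the optimal arms share a density $f_*$, and let $D(f_k|f_*)=E\log[f_k(Y_{k1})/f_*(Y_{k1})]$. A procedure is uniformly good on a parametric family if $R_N=o(N^\epsilon)$ for every $\epsilon>0$ and every choice of parameters. It is \emph{efficient} if
\begin{equation}\label{eff}
\limsup_{N\to\infty}\frac{R_N}{\log N}\leq\sum_{k\notin\Xi}\frac{\mu_*-\mu_k}{D(f_k|f_*)} .
\end{equation}
Lai and Robbins (1985) showed, under regularity conditions, that no uniformly good procedure has a smaller constant.

\subsection{Subsample-mean comparisons}

Fix a non-negative, non-decreasing sequence $c_n$. Sampling proceeds in rounds. When round $r$ starts, arm $k$ has $n_k=n_k^r$ rewards, and the total is $n=n^r=\sum_k n_k^r$. The following is Chan's procedure.

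\medskip
\noindent\underline{Subsample-mean comparison (SSMC)}
\begin{enumerate}
\item In round 1, take one reward from every arm.
\item In each round $r\geq2$, do the following.
\begin{enumerate}
\item Among the arms with the largest sample size, choose as leader $\zeta$ one with the largest sample mean. If several qualify, keep the previous leader if it is one of them, and otherwise choose at random.
\item Each arm $k\neq\zeta$ challenges the leader.
\begin{enumerate}
\item If $n_k=n_\zeta$, it loses.
\item If $n_k<n_\zeta$ and $n_k<c_n$, it wins.
\item If $c_n\leq n_k<n_\zeta$, it wins if and only if
\begin{equation}\label{rule}
\bar Y_{kn_k}\geq\min_{1\leq t\leq n_\zeta-n_k+1}\bar Y_{\zeta,t:(t+n_k-1)} .
\end{equation}
\end{enumerate}
\item Take one reward from every winning challenger. If there is none, take one reward from the leader.
\end{enumerate}
\end{enumerate}

When exactly $N$ rewards are wanted, the last round is cut short by keeping a random subset of its arms. Every round yields at least one reward and the first yields $K$, so
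\begin{equation}\label{rounds}
N_k\leq n_k^N,\qquad N\geq2 .
\end{equation}

\subsection{Review of existing proofs}

Chan's proof is organized in six lemmas, and most of the effort goes into showing that the leader of round $r$ is inferior with probability $o(r^{-1})$. He distinguishes whether or not an optimal arm has led since round $r/4$. If it has, there was a takeover by an inferior arm, and takeovers are shown to be rare. If it has not, a drift argument on the gap between sample sizes shows that optimal arms lost in at least $r/4$ rounds, and Markov's inequality is applied to this count. The probability of one such loss is bounded by splitting the sample size of the optimal arm at $(\log r)^2$, and comparing subsample means with a quantile of level $(\log r)^4/r$. This leaves a term of order $e^{-ac_r}(\log r)^6/r$ with $a>0$, which is the reason for assuming $c_n/\log\log n\to\infty$. Two further estimates deal with the rounds that have an optimal leader.

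Baudry, Kaufmann and Maillard (2020) follow essentially the same decomposition for random block subsampling. They reduce the problem to the event that the optimal arm has at most $(\log r)^2$ rewards in round $r$, and bound its probability through a diversity property of the subsamples and a balance condition on the distributions. Baudry, Russac and Capp\'e (2021) start from this reduction in treating last block subsampling.

\section{Efficiency}

Let $f_k=f(\cdot\,;\theta_k)$ with $\theta_k\in\Theta$, where
\begin{equation}\label{expo}
f(x;\theta)=e^{\theta x-\psi(\theta)}f(x;0),\qquad \Theta=\{\theta:\psi(\theta)<\infty\},
\end{equation}
are densities with respect to a measure $\nu$, and $e^{\psi(\theta)}=\int e^{\theta x}f(x;0)\nu(dx)$. We may suppose that the family is non-degenerate, since otherwise no arm is inferior. The mean is then strictly increasing in $\theta$. Hence the optimal arms share a parameter $\theta_*$ and a density $f_*$, and $\theta_k<\theta_*$ for $k\notin\Xi$.

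\begin{thm}\label{thm1}
Assume {\rm(\ref{expo})}, and let $c_n\to\infty$ with $c_n=o(\log n)$. Then under SSMC,
\begin{equation}\label{main}
\limsup_{r\to\infty}\frac{En_k^r}{\log r}\leq\frac1{D(f_k|f_*)}\quad\mbox{for every } k\notin\Xi,
\end{equation}
and {\rm(\ref{eff})} holds.
\end{thm}

Theorem~1 of Chan (2020) is this statement under the additional assumption $c_n/\log\log n\to\infty$.

\section{Logarithmic regret}

The same proof shows that forced exploration, in step 2(b)ii, is not needed for the regret to be of logarithmic order.

\begin{thm}\label{thm2}
Assume {\rm(\ref{expo})}, and let $c_n=O(\log n)$, the choice $c_n\equiv0$ being allowed. Then under SSMC, $R_N=O(\log N)$.
\end{thm}

Efficiency can however be lost. Baudry, Kaufmann and Maillard (2020) dispensed with forced exploration in their random block procedure for Bernoulli, Poisson and normal rewards, and noted that their balance condition fails for exponential rewards. The latter family shows that the assumption $c_n\to\infty$ cannot be deleted from Theorem~\ref{thm1}.

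\medskip
{\sc Example} 1. Let $K=2$, $c_n\equiv0$ and $f_k(y)=\lambda_ke^{-\lambda_ky}$ for $y>0$, with $\lambda_1<\lambda_2$. We check in Appendix~A that under SSMC,
\begin{equation}\label{ineff}
\liminf_{N\to\infty}\frac{EN_2}{\log N}\geq\frac1{D(f_2|f_1)}+\frac{\lambda_1}{\lambda_2}.
\end{equation}

\section{Discussion}

The proof is short for two reasons. First, the exceptional events in Lemma~\ref{lem2} below are indexed by sample size and defined by the reward sequences alone. We never ask how many rounds an inferior arm spends as leader, so there is no window of rounds, no drift argument and no count of lost challenges. Second, inequality (\ref{rank}) bounds the chance that an optimal sample mean falls below $q$ independent inferior ones by the product of $1/(q+1)$ and a factor geometric in the sample size. It holds for all sample sizes and can be summed over them, so there is no quantile to select and no division into small and large samples. Its companion (\ref{union}) supplies the sharp constant, and no other tail bound is used.

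Several ingredients are borrowed. Changing measure by a monotone likelihood ratio, and cutting the leader's rewards into disjoint blocks, both appear in Lemma~5 of Chan (2020). His Lemma~2 already exploits step 2(b)i and the tie-breaking rule. The probability in (\ref{rank}) is the balance function of Baransi, Maillard and Mannor (2014), and the symmetry that we use to bound it is the usual one from rank tests. The coefficient (\ref{rho}) is that of Chernoff (1952), and the use of $\min(1,x)\leq x^\alpha$ in a union bound is due to Gallager (1965). Summing over sample sizes instead of rounds is familiar from the analysis of index policies, as in Capp\'e et al.\ (2013). What we believe to be new is the bound (\ref{rank}) and the reduction in Lemma~\ref{lem2}.

The proof applies unchanged if the minimum in (\ref{rule}) is restricted to any set of starting points that includes those of the disjoint blocks, $t=1,n_k+1,2n_k+1,\ldots$. It therefore gives the efficiency of the variant SSMC$^*$, which Chan studied by simulation. We do not consider his separate results on $t$-statistic comparisons and on Markovian rewards.

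\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Label the arms so that $1\in\Xi$. Fix $0<\alpha<1$, and for $k\notin\Xi$ let
\begin{equation}\label{rho}
W_k=\frac{f_*(Y_{k1})}{f_k(Y_{k1})},\qquad \rho_k=EW_k^\alpha,\qquad \rho=\max_{k\notin\Xi}\rho_k .
\end{equation}
The variable $W_k$ is positive and non-constant with mean 1, so $0<\rho_k<1$ by Jensen's inequality.

Lemma~\ref{lem1} contains the probability estimates. Its first inequality is for an inferior challenger facing an optimal leader, and its second is for an optimal challenger facing an inferior leader.

\begin{lem}\label{lem1}
Let $k\notin\Xi$ and let $v,q\geq1$ be integers. Let $X_1,\ldots,X_q$ be possibly dependent copies of $\bar Y_{1v}$. Let $Z_0,\ldots,Z_q$ be independent copies of $\bar Y_{kv}$, independent also of $(X_1,\ldots,X_q)$. Then
\begin{align}
P\Big(Z_0\geq\min_{1\leq i\leq q}X_i\Big)&\leq q^\alpha\rho_k^v,\label{union}\\
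P\Big(X_1<\min_{1\leq i\leq q}Z_i\Big)&\leq\frac{\rho_k^v}{q+1}.\label{rank}
\end{align}
\end{lem}

{\sc Proof}. By (\ref{expo}), the likelihood ratio of $f_*$ to $f_k$ at a sample of size $v$ with mean $x$ is
$$
L(x)=\exp\{v[(\theta_*-\theta_k)x-\psi(\theta_*)+\psi(\theta_k)]\},
$$
which is increasing in $x$. Thus the law of $X_i$ has density $L$ with respect to the law of $Z_0$, and $E[L(Z_0)^\alpha]=\rho_k^v$.

In particular $P(X_i\leq x)=E[L(Z_0){\bf 1}_{\{Z_0\leq x\}}]\leq L(x)$. Given $Z_0$, the event in (\ref{union}) therefore has probability at most $\min\{1,qL(Z_0)\}\leq q^\alpha L(Z_0)^\alpha$. Taking expectations gives (\ref{union}).

For $0\leq i\leq q$, let $F_i$ be the event that $Z_i$ is the unique minimum of $Z_0,\ldots,Z_q$. These events are disjoint, and on $F_i$ we have
$$
L(Z_i)\leq\min\{L(Z_0),L(Z_1)\}\leq L(Z_0)^\alpha L(Z_1)^{1-\alpha}.
$$
By a change of measure and then symmetry, the probability in (\ref{rank}) equals
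$$
E[L(Z_0){\bf 1}_{F_0}]=\frac1{q+1}\sum_{i=0}^qE[L(Z_i){\bf 1}_{F_i}]
\leq\frac{E[L(Z_0)^\alpha]\,E[L(Z_1)^{1-\alpha}]}{q+1}.
$$
Since $E[L(Z_1)^{1-\alpha}]\leq1$ by Jensen's inequality, (\ref{rank}) follows. $\Box$

\medskip
Lemma~\ref{lem2} is deterministic. It identifies the two ways in which an inferior arm can still be leading once sample sizes pass $u$. Here $u$ and $v$ denote positive integers.

\begin{lem}\label{lem2}
Let
\begin{align*}
A_u&=\bigcup_{j\notin\Xi}\ \bigcup_{\ell\in\Xi}\ \bigcup_{v\geq u}\{\bar Y_{jv}\geq\bar Y_{\ell v}\},\\
B_u&=\bigcup_{j\notin\Xi}\ \bigcup_{c_u\leq v<u}\Big\{\bar Y_{1v}<\min_{1\leq i\leq\lfloor u/v\rfloor}\bar Y_{j,(iv-v+1):iv}\Big\}.
\end{align*}
Outside $A_u\cup B_u$, every round in which some arm receives its $(u+1)$th reward has an optimal leader.
\end{lem}

{\sc Proof}. Suppose that neither event occurs. Consider the first round in which some arm, say $j$, receives its $(u+1)$th reward. When this round starts, arm $j$ has $u$ rewards and no arm has more. By step 2(b)i it cannot be sampled as a challenger, so it is the leader and all challengers lose.

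Suppose that $j\notin\Xi$, and let $v\leq u$ be the sample size of arm~1. If $v=u$, then $\bar Y_{ju}\geq\bar Y_{1u}$ by step 2(a), and $A_u$ occurs. If $v<u$, then because arm~1 loses, $v\geq c_n\geq c_u$ and (\ref{rule}) fails for arm~1, so $B_u$ occurs. Hence $j\in\Xi$.

Now let $\ell\in\Xi$ be the leader in this round or a later one. Only challengers with fewer rewards than $\ell$ can be sampled, so $\ell$ starts the next round with the largest sample size, say $v\geq u$. An inferior arm could then be the leader only by having $v$ rewards with mean at least $\bar Y_{\ell v}$, which is impossible outside $A_u$. By induction, all later leaders are optimal. $\Box$

\subsection{Proof of Theorem \ref{thm1}}

Apply (\ref{union}) with $q=1$ to the events making up $A_u$, and (\ref{rank}) with $q=\lfloor u/v\rfloor$ to those making up $B_u$. In both cases an event with index $v$ has probability at most $(v/u)\rho^v$. Hence
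\begin{equation}\label{bad}
P(A_u\cup B_u)\leq\frac{\epsilon_u}{u},\qquad\mbox{where }\ \epsilon_u=K^2\sum_{v\geq\min(c_u,u)}v\rho^v .
\end{equation}

Fix $k\notin\Xi$ and $r\geq2$, and let
$$
u_r=\Big\lceil\max\Big\{c_{Kr},\ \frac{\alpha\log(Kr)}{\log(1/\rho_k)}\Big\}\Big\rceil .
$$
Suppose that $n_k^r>u\geq u_r$. Then arm $k$ received its $(u+1)$th reward in a round before $r$. In that round no arm had more than $r$ rewards, so $c_n\leq c_{Kr}\leq u$ and step 2(b)ii did not apply to arm $k$. Outside $A_u\cup B_u$ the leader was optimal by Lemma~\ref{lem2}, and so by (\ref{rule}),
$$
\bar Y_{ku}\geq\min_{\ell\in\Xi,\ 1\leq t\leq r}\bar Y_{\ell,t:(t+u-1)} .
$$
The minimum is over at most $Kr$ copies of $\bar Y_{1u}$, which are jointly independent of $\bar Y_{ku}$. By (\ref{union}), (\ref{bad}) and the choice of $u_r$,
$$
P(n_k^r>u)\leq(Kr)^\alpha\rho_k^u+\frac{\epsilon_u}u\leq\rho_k^{u-u_r}+\frac{\epsilon_u}u,\qquad u\geq u_r .
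$$
Since $n_k^r\leq r$, it follows that
\begin{equation}\label{finite}
En_k^r=\sum_{u=0}^rP(n_k^r>u)\leq u_r+\frac1{1-\rho_k}+\sum_{u=1}^r\frac{\epsilon_u}u .
\end{equation}

As $c_u\to\infty$ we have $\epsilon_u\to0$, so the last sum is $o(\log r)$. As $c_{Kr}=o(\log r)$, we conclude that
$$
\limsup_{r\to\infty}\frac{En_k^r}{\log r}\leq\frac\alpha{\log(1/\rho_k)}\leq\frac\alpha{1-\rho_k}.
$$
Finally let $\alpha\downarrow0$. By the convexity of $\alpha\mapsto W_k^\alpha$, the quotient $(1-W_k^\alpha)/\alpha$ is at least $1-W_k$ and increases to $-\log W_k$. By monotone convergence,
$$
\frac{1-\rho_k}\alpha\to-E\log W_k=D(f_k|f_*).
$$
This proves (\ref{main}), and (\ref{eff}) follows from (\ref{rounds}). $\Box$

\subsection{Proof of Theorem \ref{thm2}}

No growth condition on $c_n$ was used in deriving (\ref{finite}). The sequence $\epsilon_u$ is bounded by $K^2\rho/(1-\rho)^2$, and $u_r=O(\log r)$ when $c_n=O(\log n)$. Hence $En_k^r=O(\log r)$ for $k\notin\Xi$, and we apply (\ref{rounds}). $\Box$

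\appendix
\section{Verification of Example 1}

This appendix plays no part in the proofs of the theorems. We use Theorem~2 of Lai and Robbins (1985), which for two exponential arms with $\mu_2<\mu_1$ states that under any uniformly good procedure,
$$
P(N_2\geq m_N)\to1,\qquad\mbox{where }\ m_N=\frac{(1-\delta)\log N}{D(f_2|f_1)},
$$
for each $0<\delta<1$. It applies to SSMC with $c_n\equiv0$ by our Theorem~\ref{thm2}. Therefore
\begin{equation}\label{low1}
\sum_{0\leq u<m_N}P(N_2>u)\geq[1+o(1)]m_N .
\end{equation}

When $K=2$, each round after the first yields exactly one reward, so $N_2=n_2^N$. If $Y_{11}<\min(Y_{21},\ldots,Y_{2u})$, then arm~2 leads and is sampled in each of the rounds $2,\ldots,u+1$, so that $N_2>u$ for $N\geq u+2$. This event has probability $\lambda_1/(\lambda_1+u\lambda_2)$. Hence
\begin{equation}\label{low2}
\sum_{u\geq m_N}P(N_2>u)\geq\sum_{m_N\leq u\leq N-2}\frac{\lambda_1}{\lambda_1+u\lambda_2}=\Big[\frac{\lambda_1}{\lambda_2}+o(1)\Big]\log N .
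\end{equation}
Adding (\ref{low1}) and (\ref{low2}), dividing by $\log N$ and letting $\delta\downarrow0$ gives (\ref{ineff}).

\begin{thebibliography}{99}

\bibitem{BMM14}
\textsc{Baransi, A., Maillard, O.-A.} and \textsc{Mannor, S.} (2014).
Sub-sampling for multi-armed bandits.
\textit{Machine Learning and Knowledge Discovery in Databases (ECML PKDD 2014)}. Springer.

\bibitem{BKM20}
\textsc{Baudry, D., Kaufmann, E.} and \textsc{Maillard, O.-A.} (2020).
Sub-sampling for efficient non-parametric bandit exploration.
\textit{Advances in Neural Information Processing Systems} \textbf{33}. arXiv:2010.14323.

\bibitem{BRC21}
\textsc{Baudry, D., Russac, Y.} and \textsc{Capp\'e, O.} (2021).
On limited-memory subsampling strategies for bandits.
\textit{Proceedings of the 38th International Conference on Machine Learning}, PMLR \textbf{139}. arXiv:2106.10935.

\bibitem{BSM21}
\textsc{Baudry, D., Saux, P.} and \textsc{Maillard, O.-A.} (2021).
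From optimality to robustness: Dirichlet sampling strategies in stochastic bandits.
\textit{Advances in Neural Information Processing Systems} \textbf{34}. arXiv:2111.09724.

\bibitem{CGMMS13}
\textsc{Capp\'e, O., Garivier, A., Maillard, O.-A., Munos, R.} and \textsc{Stoltz, G.} (2013).
Kullback--Leibler upper confidence bounds for optimal sequential allocation.
\textit{Ann. Statist.} \textbf{41} 1516--1541.

\bibitem{Chan20}
\textsc{Chan, H.P.} (2020).
The multi-armed bandit problem: An efficient nonparametric solution.
\textit{Ann. Statist.} \textbf{48} 346--373. arXiv:1703.08285, whose numbering is used here.

\bibitem{Che52}
\textsc{Chernoff, H.} (1952).
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\textit{Ann. Math. Statist.} \textbf{23} 493--507.

\bibitem{Gal65}
\textsc{Gallager, R.G.} (1965).
A simple derivation of the coding theorem and some applications.
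\textit{IEEE Trans. Inform. Theory} \textbf{11} 3--18.

\bibitem{LR85}
\textsc{Lai, T.L.} and \textsc{Robbins, H.} (1985).
Asymptotically efficient adaptive allocation rules.
\textit{Adv. Appl. Math.} \textbf{6} 4--22.

\bibitem{Ram26}
\textsc{Ramdas, A.} (2026).
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.
arXiv:2612.15875.

\end{thebibliography}
\end{document}
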